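# From solver-based belief revision to lexicographic histories with auxiliary variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Histories of lexicographic revisions are the most compact of four common ways of storing a doxastic state. This article compares them with all states that can be revised by a *solver program*: a randomized, possibly nonuniform algorithm that calls a satisfiability solver and treats incoming formulae as black boxes. Histories may contain auxiliary variables.

A ranking function with ranks of polynomially many bits supports iterated Spohn conditionalization by polynomial-size solver programs if and only if a polynomial-size lexicographic history stores it. A connected preorder and its reverse both support inference by such programs if and only if both are stored by such histories. Relative to an oracle, the condition on the reverse cannot be dropped. Inference by parallel calls similarly characterizes the level representation with auxiliary variables.

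Finally, for every fixed $\varepsilon>0$, a connected preorder on $n$ variables given by a comparison circuit translates in randomized polynomial time into a history of $(1+\varepsilon)n+O(\log n)$ revisions. None of these results depends on a complexity-theoretic conjecture.

## 1 Introduction

A parcel is due on Monday and does not come. Perhaps the shop never sent it. On Tuesday the shop produces a receipt. Then the van must have broken down. On Wednesday the van drives past the house. Then the address was misread. Each message rules out an explanation, and the next best takes its place. Whoever is waiting holds an order among all possible situations, including the rejected ones.

This order is the doxastic state of iterated belief revision. With $n$ propositional variables it compares $2^n$ situations, so it has to be compressed. Liberatore [Lib23] compared four ways of storing it: a list of comparisons, a sequence of levels, a history of natural revisions and a history of lexicographic revisions. The last is the most compact. He left open how it compares with others, such as a single formula that compares two models.

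Examining representations one by one cannot tell whether a better one is still to be invented. Some constraint on the competitors is also needed: the shortest program that prints a state is very compact, but may be useless for revising it. Since revision involves checking consistency, a realistic demand is polynomial time with the help of a satisfiability solver. Lexicographic histories meet this demand. Can anything more compact meet it?

The question is answered here under two conventions. Histories may mention auxiliary variables, which are ignored when the state is read. Algorithms may use the stored state in any way, but use the incoming formulae only by inserting copies of them into their calls to the solver. These algorithms are called solver programs. "Small" means of polynomial size.

- **Rankings.** Let ranks have polynomially many bits. A ranking has small solver programs for iterated conditionalization exactly when a small lexicographic history stores it. No representation that supports this form of revision is superpolynomially more compact than these histories.

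- **Orders.** An order and its reverse have small solver programs for inference exactly when small lexicographic histories store both. Relative to an oracle, inference from the order alone is not enough.

- **Parallel calls.** An order has a small inference program whose calls do not depend on each other exactly when a small sequence of levels, with auxiliary variables, stores it.

- **Comparison circuits.** Every order with a small comparison circuit is stored by a small lexicographic history. Its length can be made $(1+\varepsilon)n+O(\log n)$, and $n$ is a lower bound in the worst case. This result involves no black-box assumption.

The first three results bound size and do not assert an efficient translation. The fourth translation takes randomized polynomial time.

| Task of the solver program | Matching representation, with auxiliary variables |
|---|---|
| iterated conditionalization | a lexicographic history |
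| inference from an order and its reverse | a lexicographic history for each |
| inference by parallel calls | a level sequence, or a natural history |

*Table 1: The three characterizations, up to polynomial changes in size.*

Section 2 defines states, histories and solver programs. Section 3 extracts a propositional encoding from a program. Section 4 derives the translations and shows their limits. Section 5 discusses earlier work and the origin of the techniques, and Section 6 concludes. Proofs are in Appendix A.

## 2 Definitions

The alphabet $X$ has $n\ge2$ variables. Its models form the set $M$ and are also read as strings of $n$ bits. A formula is identified with its set of models. A model $J$ also denotes the formula whose only model is $J$.

### 2.1 Orders and rankings

An *order* is a reflexive, transitive and connected relation $\le$ on $M$. Smaller models are more plausible. Its strict part is $<$, its *reverse* is $\ge$, and its *classes* are the maximal sets of equally plausible models. Its *spheres* are the sets $\{I : I\le J\}$.

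The *inference* $A\leadsto B$ holds if every minimal model of $A$ satisfies $B$. It says that $B$ is believed after revising by $A$. It holds vacuously if $A$ is inconsistent.

A *ranking of $b$ bits*, with $b\ge1$, is a function $\kappa:M\to\{0,\ldots,2^b-1\}$ with minimum zero. It induces the order $\kappa(I)\le\kappa(J)$. The rank $\kappa(A)$ of a consistent formula is the least rank of its models. A formula is *believed* if all models of rank zero satisfy it.

**Definition 1 (Conditionalization [Spo88]).** Conditionalizing $\kappa$ by a formula $A$ with integer firmness $d\ge0$, in short by $(A,d)$, produces

$$
\kappa'(I)=\begin{cases}\kappa(I)-\kappa(A)&\text{if } I\models A,\\ \kappa(I)-\kappa(\neg A)+d&\text{otherwise.}\end{cases}
$$

If $A$ is valid or inconsistent, the ranking is left unchanged.

### 2.2 Histories and levels

A *lexicographic history* $S=[S_1,\ldots,S_m]$ lists lexicographic revisions [Spo88, Nay94], the most recent first. The *value* of a model is

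$$
v_S(I)=\sum_{i\,:\,I\not\models S_i}2^{m-i}.
$$

Starting from total ignorance, the revisions produce the order $v_S(I)\le v_S(J)$. The *length* of the history is $m$. Its *size* is the total size of its formulae.

A *level sequence* is a list of mutually inconsistent formulae whose disjunction is valid. It orders models by the position of the formula they satisfy. Level sequences and histories of natural revisions translate into each other with polynomial growth [Lib23, Theorems 2 and 5], so natural histories need no separate treatment.

### 2.3 Auxiliary variables

**Definition 2 (Marginal).** The *marginal* on $X$ of an order over $X\cup Y$ compares two models of $X$ as the order compares their most plausible extensions. A history or level sequence over $X\cup Y$ *stores* the marginal of its order. For a history, let $\bar v_S(I)$ be the least value of an extension of $I$. The history also *stores* the ranking $\bar v_S-\min \bar v_S$.

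An order and its marginal have the same inferences between formulae over $X$. Lexicographic revision and conditionalization by such formulae shift all extensions of a model by the same amount. They therefore commute with taking the marginal, and the auxiliary variables remain invisible after any number of these changes.

From now on, histories and level sequences may contain auxiliary variables.

### 2.4 Solver programs

**Definition 3 (Solver program).** A solver program receives a string $u$, random bits $\rho$ and some *input formulae* over $X$. It consists of Boolean circuits $V_1,\ldots,V_q$ and $O$. The circuits $V_i$ may contain *formula gates*. Each receives a model and returns the value of one of the input formulae on it. The answer to the $i$-th *call* is

$$
a_i=1\quad\text{if and only if}\quad V_i(u,\rho,a_1,\ldots,a_{i-1},w)\text{ is true for some string }w .
$$

Such a $w$ is a *witness*. The output is $O(u,\rho,a_1,\ldots,a_q)$, where $O$ has no formula gates.

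The *size* of a program counts its gates, wires and inputs, and is taken to be at least $n$. A program is *deterministic* if it has no random bits. It is *parallel* if no $V_i$ reads an earlier answer.

A program *decides* a question if it is right with probability at least $2/3$ for every $u$ and all input formulae, whatever their size. The majority of $O(k)$ repetitions has error at most $2^{-k}$.

A program is run by substituting the input formulae for the gates and passing each call to a solver. Conversely, take a randomized polynomial-time algorithm that handles the input formulae as opaque symbols and inserts renamed copies of them into its calls. It gives a program of polynomial size, in which $V_i$ reconstructs the $i$-th call and evaluates it. Programs are accordingly described as algorithms. They can find least witnesses bit by bit and minimize by binary search.

**Definition 4.** An *inference program* for an order decides $A\leadsto B$ for input formulae $A$ and $B$. An *$m$-step conditionalization program* for a ranking of $b$ bits receives formulae $A_1,\ldots,A_m,B$ and numbers $d_1,\ldots,d_m<2^b$. It decides whether $B$ is believed after conditionalizing by $(A_1,d_1),\ldots,(A_m,d_m)$ in turn.

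The state is built into the program. Nothing is assumed about its format or the time spent preprocessing it.

A *representation* assigns a state to each description. For a representation, *small* means polynomial in the length of the description, and also in $m$ for conditionalization programs. The numbers $n$ and $b$ are required to be small.

## 3 Encodings

An *encoding* of a set $L$ of strings is a circuit $C$ such that $x\in L$ exactly when $C(x,w)$ is true for some $w$. A new variable for each gate turns it into a formula of linear size [Tse68]. Encodings lead to histories.

**Lemma 1.** *Let $G\subseteq M\times\{0,\ldots,2^b-1\}$ contain a pair for every model and have an encoding of size $s$. Some history of length $b+1$ and size $O(s+b)$ satisfies $\bar v_S(I)=\min\{t:(I,t)\in G\}$. All its formulae but the first are literals.*

Histories lead to programs.

**Lemma 2.** *An order stored by a history of length $m$ and size $s$ has a deterministic inference program with $m+1$ calls and size polynomial in $s+n$.*

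The missing step is from programs to encodings. A program acts on negative answers of the solver, which an encoding cannot certify. The remedy is to run the program in advance on a few inputs, record the negative answers, and encode what would overturn them.

Let $f:M\to\{0,\ldots,2^b-1\}$. A *bound* is another function $c$ of this type, presented by $b$ input formulae, one for each bit. A *test for $f$* is a program that decides whether $c(I)>f(I)$ for some $I$. The set to be encoded is

$$
G_f=\{(I,t): f(I)<t<2^b\}.
$$

A *test for a set* $L\subseteq M$ decides whether an input formula has a model in $L$. This is the case $b=1$ with $f$ zero exactly on $L$. Then $G_f=L\times\{1\}$, and a model $I$ is identified with the pair $(I,1)$.

Fix a test, its random bits $\rho$, and a list $\beta$ of pairs $(I,t)$ with $t<2^b$. Let $c_\beta(I)$ be the largest $t\le f(I)$ such that $(I,t)$ occurs in $\beta$, or zero if there is none. The correct output on $c_\beta$ is "no".

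Run the test on $c_\beta$, obtaining answers $a_1,\ldots,a_q$. Evaluate each positive call on its least witness, and let $E(\beta)$ be the set of models that reach the formula gates. For a pair $x=(I,t)$, let $c_\beta+x$ be $c_\beta$ with its value at $I$ replaced by $\max(c_\beta(I),t)$.

**Definition 5 (Guess).** The guess $H(\beta)$ contains $x=(I,t)$ if either

1. $I\in E(\beta)$ and $t>f(I)$; or
2. $I\notin E(\beta)$ and, for some $i$ with $a_i=0$, the call $V_i$ with earlier answers $a_1,\ldots,a_{i-1}$ has a witness under $c_\beta+x$.

The guess is likely to contain all of $G_f$. If $\beta$ is a random sample, it is unlikely to contain the next sample by mistake.

**Lemma 3.** *Let the test have size $s$ and error at most $\delta$, and let $\beta$ have $N$ entries.*

*(a) The guess has an encoding of size polynomial in $s+b+N$. A solver program of polynomial size builds it from $\rho$ and $\beta$, consulting at most $s+N$ values of $f$.*

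*(b) For every $\beta$, the probability over $\rho$ that $G_f\not\subseteq H(\beta)$ is at most $2^{n+b+1}\delta$.*

*(c) For every $\rho$, if $x_0,\ldots,x_N$ are independent samples from one distribution on pairs, then*

$$
\Pr[\,x_0\in H(x_1,\ldots,x_N)\setminus G_f\,]\le \frac{s}{N+1}.
$$

Intersecting a few well-chosen guesses removes all mistakes.

**Lemma 4.** *If $f$ has a test of size $s$, then $G_f$ has an encoding of size polynomial in $s+b$.*

## 4 Comparison

### 4.1 From rankings to lexicographic histories

Conditionalizations can subtract a bound from a ranking, one bit at a time. A final question about beliefs then reveals whether the difference is negative somewhere.

**Lemma 5.** *If a ranking of $b$ bits has a $(2b+2)$-step conditionalization program of size $s$, it has a test of size polynomial in $s+b$.*

The test gives an encoding, and the encoding gives a history.

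**Theorem 1.** *Let $\kappa$ be a ranking of $b$ bits.*

1. *If $\kappa$ has a $(2b+2)$-step conditionalization program of size $s$, it is stored by a lexicographic history with auxiliary variables, of length $b+1$ and size polynomial in $s+b$.*
2. *If $\kappa$ is stored by a lexicographic history of size $s$, then for every $m$ it has a deterministic $m$-step conditionalization program of size polynomial in $s+n+b+m$.*

It follows that randomness saves at most a polynomial in these programs. The usual argument of fixing the random bits does not show this, since there are $2^{2^n}$ inequivalent input formulae.

### 4.2 From orders to lexicographic histories

An order comes without ranks. They have to be constructed, consistently over exponentially many classes.

An inference program gives tests for the two lower sets determined by a model $J$:

$$
\begin{aligned}
A\text{ has a model } I<J\quad&\text{if and only if}\quad A\vee J\leadsto\neg J,\\
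A\text{ has a model } I\le J\quad&\text{if and only if}\quad A\vee J\not\leadsto\neg A.
\end{aligned}\tag{1}
$$

By Lemma 4, each sphere has a small encoding. There may be too many spheres to list, so the history must compute their encodings itself. This requires finding the mistakes of a guess. The reverse order makes that possible: every model in the guesses for both a set and its complement is a mistake, and a solver can sample such models.

**Lemma 6.** *A randomized solver program of polynomial size, given an encoding of a nonempty set $Z\subseteq M$, returns a member of $Z$. Each member is returned with probability at least $1/(6|Z|)$.*

**Lemma 7.** *Let an order and its reverse have inference programs of size $s$. A deterministic solver program of size polynomial in $s$ computes, from any model $J$, encodings of $\{I:I<J\}$, of $\{I:I\le J\}$ and of their complements.*

With these encodings, a program can locate the class of a model by comparing it with random pivots. The string of answers it receives from the solver serves as the rank.

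**Theorem 2.** *If an order and its reverse have inference programs of size $s$, each is stored by a lexicographic history with auxiliary variables, of size polynomial in $s$. Conversely, if both are stored by histories of size $s$, both have deterministic inference programs of size polynomial in $s+n$.*

### 4.3 From parallel programs to level sequences

Parallel calls can distinguish only a few classes.

**Lemma 8.** *An order with a parallel inference program of size $s$ has at most $24s^2$ classes.*

Its spheres can therefore be listed, and the reverse order is not needed.

**Theorem 3.** *An order with a parallel inference program of size $s$ is stored by a level sequence with auxiliary variables, of size polynomial in $s$. Conversely, an order stored by a level sequence of size $s$ has a deterministic parallel inference program of size polynomial in $s+n$.*

### 4.4 From comparison circuits to lexicographic histories

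A *comparison circuit* receives $I$ and $J$ and tells whether $I\le J$. The comparison formula proposed in [Lib23] is a special case. Swapping the inputs and negating the output gives an encoding of the strict part, which is all that the next theorem needs.

The construction uses auxiliary variables to describe a chain that descends toward the given model. The chain first takes steps within a sparse random set of models, then within denser ones. The numbers of steps serve as the digits of a rank.

**Theorem 4.** *Fix $0<\varepsilon\le1$. Given an encoding of size $s$ of the strict part of an order, a randomized polynomial-time algorithm produces a lexicographic history with auxiliary variables that stores the order with probability at least $1-2^{-n}$. The history has length at most $(1+\varepsilon)n+O(\log n)$ and size $s\cdot n^{O(1/\varepsilon)}$. All its formulae but the first are literals.*

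A history of length $m$ stores at most $2^m$ classes, so an order without ties needs length at least $n$. After a successful translation, Lemma 2 answers every inference exactly with $(1+\varepsilon)n+O(\log n)$ calls.

Theorems 1, 2 and 4 describe the same family of states in different ways.

**Corollary 1.** *For a representation of orders, the following are equivalent.*

1. *Its orders are stored by small lexicographic histories with auxiliary variables.*
2. *Its orders are induced by rankings of polynomially many bits that have small conditionalization programs.*
3. *Its orders are marginals of orders with small comparison circuits.*
4. *Its orders are marginals of orders that, together with their reverses, have small inference programs.*

### 4.5 Limits

Theorem 1 asks for iterated conditionalization and Theorem 2 for the reverse order. One might hope that inference alone suffices. The theorems above remain valid, with the same proofs, when a fixed Boolean function is available as an oracle gate in circuits and as a connective in formulae. In that setting, inference alone does not suffice.

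**Theorem 5.** *For infinitely many $n$ there are an oracle $F$ on $O(n)$ inputs and an order on $n$ variables with the following properties, relative to $F$. The order has a deterministic inference program of size polynomial in $n$. Every lexicographic history that stores it, even with auxiliary variables, has size greater than $2^{n/13}$.*

The two conventions of Theorem 1 also have a reason. Let $\mathrm{SAT}_n$ be the set of $n$-bit codes of satisfiable formulae.

The ranking that is zero on $\mathrm{SAT}_n$ and one elsewhere is stored by a small history, by Lemma 1. Small histories for it without auxiliary variables would give $\mathrm{NP}\subseteq\mathrm{P/poly}$.

The ranking that is one on $\mathrm{SAT}_n$ and zero elsewhere can be iteratively conditionalized in $\Delta^p_3$. If the polynomial hierarchy collapses to $\Delta^p_2$, a satisfiability solver suffices for this, provided the algorithm may read the text of its input formulae. A small history for this ranking encodes the complement of $\mathrm{SAT}_n$. Removing the black-box convention would thus prove that a collapse to $\Delta^p_2$ implies $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

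## 5 Related work

The starting point is the comparison of four representations by Liberatore [Lib23]. He also reduced ten change operators to lexicographic revision and computed their mixed sequences with a satisfiability solver [Lib21], and studied the removal of redundant revisions [Lib24]. Coste-Marquis, Lang, Liberatore and Marquis [CLLM04] compared the succinctness of several preference languages. These works concern specified formalisms. Theorems 1–3 cover all formalisms that support a given task by solver programs, at the price of auxiliary variables.

Many revision problems are known to lie in $\Delta^p_2$ or in its parallel version [EG92, Lib97]. Those upper bounds go from a representation to an algorithm, while the present results go back. In this they resemble the theorem of Katsuno and Mendelzon [KM91], which recovers an order from the behaviour of an operator, but does not bound its size.

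Cadoli, Donini, Liberatore and Schaerf allowed new variables when measuring revised knowledge bases [CDLS99]. They also related succinctness to compilability classes [CDLS00], using reductions that may rewrite models or queries. Here the revising formulae and queries are not rewritten, and the whole state is preserved.

Finding the minimum of an order given by a circuit is the linear ordering principle of Korten and Pitassi [KP24]. It is solvable with randomness and an NP oracle, through the theorem of Cai [Cai07]. Hirsch and Volkovich [HV25, HV26] solve it deterministically with an oracle for approximate counting. These algorithms find a minimum. Theorem 4 builds, without oracle calls, one objective function that is correct for all subsets of models at once.

Several techniques are borrowed.

- Viewing the answers of an NP oracle as the optimum of a maximization problem is due to Krentel [Kre88].
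- Kadin [Kad88] extracted nondeterministic circuits from algorithms with few oracle calls.
- The symmetry argument of Lemma 3(c) is that of Clarkson's sampling method [Cla95, GW01].
- Lemma 6 is a form of isolation by hashing [VV86, BCFM00]. Its use in Lemma 7 is in the spirit of learning with an NP oracle [BCG+96]. Random bits are fixed as by Adleman [Adl78].
- The pivots of Theorem 2 are those of Hoare's selection algorithm [Hoa61].
- Lemma 8 counts changes of answers, as is usual for bounded queries [Bei91], on inputs related to Beigel's odd-max-bit function [Bei94].
- The chains of Theorem 4 are search paths in a variant of Pugh's skip lists [Pug90].
- That iterated change reveals numerical ranks is the theme of Hild and Spohn [HS08].

## 6 Conclusions

Among rankings that black-box solver programs can iteratively conditionalize, lexicographic histories with auxiliary variables are a most compact representation, up to a polynomial. They also store with polynomial growth every order that has a small comparison circuit, and every order that has small inference programs in both directions. Level sequences play the same role for parallel inference.

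Some questions remain. The polynomials in Theorems 1–3 have not been optimized. The translation of Theorem 4 is randomized, and a deterministic one would find the minimum of an order given by a circuit in deterministic polynomial time with an NP oracle. It is also open whether the separation of Theorem 5 follows, without an oracle, from a standard complexity assumption.

## A Proofs

**Proof of Lemma 1.** Let $t_1,\ldots,t_b$ be the bits of $t$, the most significant first. Let $T$ say that the variable of each gate of the encoding has the right value and that the output is true. Take $S=[T,\neg t_1,\ldots,\neg t_b]$, with all variables outside $X$ auxiliary.

An extension that falsifies $T$ has value at least $2^b$. One that satisfies $T$ has value $t<2^b$. A model $I$ has an extension of the second kind with value $t$ exactly when $(I,t)\in G$. ∎

**Proof of Lemma 2.** Binary search with $m$ calls finds the least value $v$ of an extended model of $A$. One more call asks for an extended model of $A\wedge\neg B$ of value at most $v$. The inference holds exactly when the answer is negative. If $A$ is inconsistent, that answer is negative whatever $v$ is. ∎

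**Proof of Lemma 3.** The test has at most $s$ formula gates, so $|E(\beta)|\le s$.

(a) The bound $c_\beta$ is a table of at most $N$ entries, computed from $N$ values of $f$. Replace the formula gates by look-ups in this table. The solver then finds the answers and least witnesses, and hence $E(\beta)$. The encoding contains the table, $\rho$, the answers, and the values of $f$ on $E(\beta)$. It checks condition 1 directly, and condition 2 by guessing $i$ and a witness.

The other parts use the following observation. Let $x=(I,t)$ with $I\notin E(\beta)$. The least witnesses of the positive calls remain witnesses under $c_\beta+x$, since their evaluation never consults the bound at $I$. By induction on the calls:

- if condition 2 fails, the run on $c_\beta+x$ has the same answers as the run on $c_\beta$;
- if it holds and $i$ is its least index, the two runs agree before call $i$, and the run on $c_\beta+x$ answers call $i$ positively.

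(b) Suppose the test is right on $c_\beta$ and on $c_\beta+x$ for all $x$. This fails with probability at most $(2^{n+b}+1)\delta$. Let $x=(I,t)\in G_f$. If $I\in E(\beta)$, condition 1 holds. Otherwise, the output is "no" on $c_\beta$ and "yes" on $c_\beta+x$. The answers differ, so condition 2 holds.

(c) Write $x_j=(I_j,t_j)$, $\beta=(x_1,\ldots,x_N)$ and $\beta^+=(x_0,\ldots,x_N)$. Call $j$ *critical* if $I_j\in E(\beta^+)$ and deleting entry $j$ from $\beta^+$ lowers the bound at $I_j$.

For each model, at most one entry has the second property. So at most $s$ indexes are critical. The set $E(\beta^+)$ does not depend on the order of the entries. By symmetry, index $0$ is critical with probability at most $s/(N+1)$.

Suppose $x_0\in H(\beta)\setminus G_f$. Then condition 2 holds and $c_{\beta^+}=c_\beta+x_0$. Let $i$ be the least index in condition 2, and $w$ the least witness of call $i$ in the run on $c_{\beta^+}$. The earlier answers of the two runs agree, but $w$ is not a witness under $c_\beta$. The bounds can differ only at $I_0$. Hence they do differ there, and the evaluation of $w$ under $c_{\beta^+}$ sends $I_0$ to a formula gate. So index $0$ is critical. ∎

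**Proof of Lemma 4.** Reduce the error to $2^{-n-b-3}$, and let $s'$ be the resulting size. Guesses containing $G_f$ are chosen one after another. Let $Z$ be the set of pairs outside $G_f$ that belong to all guesses chosen so far.

If $Z$ is not empty, draw a list $\beta$ of $4s'$ independent uniform samples from it, and draw $\rho$ independently. By Lemma 3(c), the expected fraction of $Z$ inside $H(\beta)$ is below $1/4$. It exceeds $1/2$ with probability below $1/2$. By Lemma 3(b), the guess fails to contain $G_f$ with probability at most $1/4$. So some guess contains $G_f$ and at most half of $Z$.

After at most $n+b+1$ choices, $Z$ is empty. The conjunction of the encodings of the guesses, with separate witnesses, encodes $G_f$. ∎

**Proof of Lemma 5.** Fix a model $P$ of rank zero and another model $Q$. Call all other models *ordinary*. Two calls check whether $c(P)>\kappa(P)$ or $c(Q)>\kappa(Q)$, with these ranks built in. It remains to test the ordinary models.

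For $0\le i<b$, let $A_i$ consist of $P$ and the ordinary models $I$ such that the bit of weight $2^i$ in $c(I)$ is one. For each $i$ in turn, conditionalize by $(Q,0)$ and then by $(A_i,2^i)$.

The model $P$ keeps rank zero throughout. Therefore $(Q,0)$ gives $Q$ rank zero and changes nothing else. At that point $A_i$ and $\neg A_i$ both have rank zero, because of $P$ and $Q$. So $(A_i,2^i)$ just adds $2^i$ to the models outside $A_i$. After these $2b$ steps, an ordinary model has rank

$$
\kappa(I)+2^b-1-c(I).
$$

Now conditionalize by $(\neg Q,2^b-1)$, which gives $Q$ rank $2^b-1$ and changes nothing else. Finally, conditionalize by $(\neg P,1)$. The models of rank zero are now those that had least rank apart from $P$. Thus $\neg Q$ is believed exactly when some ordinary model had rank below $2^b-1$, that is, has $c(I)>\kappa(I)$.

Run the given program on these $2b+2$ steps with query $\neg Q$. Each of its formula gates is simulated by comparisons with $P$ and $Q$ and at most one gate for a bit of $c$. ∎

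**Proof of Theorem 1.** For the first part, Lemmas 5 and 4 give an encoding of $G_\kappa$. For $t<2^b$, the condition $t\ge\kappa(I)$ is equivalent to "$t=2^b-1$ or $(I,t+1)\in G_\kappa$". Apply Lemma 1 to the pairs that satisfy it.

For the second part, the program maintains a function $v_j$ on extended models, starting from $v_0=v_S$. At step $j$ it checks that $A_j$ and $\neg A_j$ are both consistent, and otherwise skips the step. Binary search gives the minima $p_j$ and $q_j$ of $v_{j-1}$ on $A_j$ and on $\neg A_j$. The function $v_j$ is $v_{j-1}-p_j$ on $A_j$ and $v_{j-1}-q_j+d_j$ elsewhere.

By induction, minimizing $v_j$ over extensions gives the current ranking, up to an additive constant. Its values lie between $0$ and $\max v_S+j2^b$. A circuit of polynomial size computes it from the recorded numbers and $j$ formula gates. A last minimization and one call tell whether some minimizer of $v_m$ falsifies $B$. ∎

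**Proof of Lemma 6.** Choose a uniformly random affine map $h$ from $n$ bits to $n+2$ bits over $GF(2)$. Its values are pairwise independent and uniform below $R=2^{n+2}$. Return the member $I$ of $Z$ with the least pair $(h(I),I)$, found by binary search.

Let $t$ be the power of two for which $\theta=t|Z|/R$ lies in $(1/4,1/2]$. A member is certainly returned if it is the only one whose hash value is below $t$. By pairwise independence and the union bound, this has probability at least

$$
\frac tR\left(1-\frac{t|Z|}R\right)=\frac{\theta(1-\theta)}{|Z|}\ge\frac1{6|Z|}.\qquad∎
$$

**Proof of Lemma 7.** By (1) with $A=I$, the inference program decides $I<J$. Reduce its error below $4^{-n}$ and fix random bits that work for all pairs. This gives an exact program for comparing two models.

Let $L$ be $\{I:I<J\}$ or $\{I:I\le J\}$. Applied to the order and its reverse, (1) gives tests for $L$ and for $M\setminus L$, with $J$ as an ordinary input. Let $r=2n+3$. Reduce their error to $\delta=2^{-2n-6}/r$, and let $s'$ bound their resulting sizes.

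Start with $U=U'=M$ and perform $r$ rounds. A round does nothing if $Z=U\cap U'$ is empty. Otherwise it draws $N=24s'$ independent samples from $Z$ by Lemma 6, and fresh random bits for the tests. It builds the guess $H$ for $L$ and the guess $H'$ for $M\setminus L$. The exact comparison program supplies the values required by Lemma 3(a). The round replaces $U$ by $U\cap H$ and $U'$ by $U'\cap H'$. Each encoding grows by one guess, so all sizes remain polynomial.

A model stays in $Z$ only if it belongs to both guesses, and therefore belongs to one by mistake. By Lemma 3(c), the expected probability of these models under the sampling distribution is at most $2s'/(N+1)$. Each member of $Z$ has probability at least $1/(6|Z|)$. The expected size of the new $Z$ is thus at most $12s'|Z|/(N+1)\le|Z|/2$.

After $r$ rounds, $Z$ is nonempty with probability at most $2^{n-r}=2^{-n-3}$. By Lemma 3(b), some guess fails to contain its set with probability at most $2r\cdot2^{n+2}\delta=2^{-n-3}$. If neither happens, $U\supseteq L$ and $U'\supseteq M\setminus L$ are disjoint, so both inclusions are equalities.

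There are $2^{n+1}$ choices of $J$ and of the kind of set, and each fails with probability at most $2^{-n-2}$. Some value of the random bits works for all of them. ∎

**Proof of Theorem 2.** The converse is Lemma 2. By symmetry, it suffices to store the order itself.

*Locating a model.* Consider the following program with input $I$. It keeps an encoding of a set $Z$, initially $M$. In each round it draws a pivot $J$ from $Z$ by Lemma 6 and obtains the four encodings of Lemma 7. Using these, one call asks whether $I<J$ and another whether $I\le J$. The program then intersects $Z$ with the set of models less than, equivalent to, or greater than $J$, whichever contains $I$. The middle set is the intersection of two of the encoded sets. Only the two comparison calls of each round read $I$.

The set $Z$ always contains the class of $I$. Let $\Phi$ be zero if it equals this class, and $|Z|$ otherwise. This number never increases. List $Z$ in nondecreasing order. At least half of its members have at most $3|Z|/4$ members on each side. The pivot is one of them with probability at least $1/12$, and then $\Phi$ falls to at most $3\Phi/4$. Each round therefore multiplies the expectation of $\Phi$ by at most $47/48$.

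After $48(2n+1)$ rounds, $\Phi$ is nonzero with probability at most $2^ne^{-2n-1}<2^{-n}$. Fix random bits for which it ends at zero for every $I$.

*The answers represent the order.* Let $a(I)$ be the string of all $q$ answers, read as a binary number with the first answer most significant. Equivalent models receive the same answers. If $I<I'$, their final sets differ. These sets are determined by the answers, so $a(I)\ne a(I')$.

The first difference must occur at a comparison call, and both runs use the same pivot there. That call asks for membership in a downward closed set. Its answer is therefore one for $I$ and zero for $I'$. Hence $I\le I'$ if and only if $a(I)\ge a(I')$.

*The answers are a maximum.* Call a string $a$ *supported* for $I$ if, whenever $a_i=1$, call $i$ has a witness with earlier answers $a_1,\ldots,a_{i-1}$. The string $a(I)$ is supported. A greater string is not: at the first difference it claims a witness for a call that has none.

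The pairs $(I,2^q-1-a)$ with $a$ supported for $I$ have an encoding of polynomial size, which guesses the witnesses. Lemma 1 gives a history with $\bar v_S(I)=2^q-1-a(I)$. It stores the order. ∎

**Proof of Lemma 8.** Take models $I_1>I_2>\cdots>I_N$, one from each class. Start with $A$ and $B$ empty. For $j=1,\ldots,N$, insert $I_j$ into $A$ with probability $1/(2s)$, independently. At every second insertion, also put the model into $B$.

Each insertion reverses the truth of $A\leadsto B$. Run the program at all stages with the same random bits. At any insertion it is right both before and after with probability at least $1/3$. Its output therefore changes at least $N/(6s)$ times in expectation.

Now fix the random bits and a call. A *rise* is a stage where the call is positive and either was negative before or the stage is the initial one. At a rise, its least witness consults at most $s$ models. Given the past, with probability at least $1/2$ none of them is inserted later. In that case the witness stays valid forever, since the call does not read other answers.

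The expected number of rises is thus at most two, and the expected number of changes of the answer is at most four. There are at most $s$ calls, and the output changes only when an answer does. Hence $N/(6s)\le4s$. ∎

**Proof of Theorem 3.** Let $D_1\subset\cdots\subset D_N=M$ be the spheres. By Lemma 8, $N\le24s^2$. By (1) and Lemma 4, each $D_i$ is the set of models that extend to a model of a formula $T_i$ of polynomial size. Take $T_N=\mathsf{true}$, and let

$$
S_i=T_i\wedge\neg T_1\wedge\cdots\wedge\neg T_{i-1}.
$$

These formulae form a level sequence. A model of the $i$-th class has an extension satisfying $T_i$, and none satisfying an earlier $T_j$. Its best level is therefore $i$.

Conversely, ask in parallel whether $A\wedge S_i$ and $A\wedge\neg B\wedge S_i$ are consistent, for every $i$. The inference fails exactly when the second is consistent at the least $i$ where the first is. ∎

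**Proof of Theorem 4.** Set $k=4n+4$, $g=\lceil\log_2 16k\rceil$, $p=\lceil g/\varepsilon\rceil$ and $W=2^p$. Let $\ell$ be the least positive integer such that $8kW^\ell\ge2^n$. Then $\ell\le\lceil n/p\rceil$ and $W=n^{O(1/\varepsilon)}$.

Choose a random polynomial $h$ of degree below $k$ over $GF(2^n)$. For $0\le j<\ell$, let $R_j$ contain the models $K$ such that the first $pj$ bits of $h(K)$ are zero. In particular, $R_0=M$. Membership in $R_j$ has probability $W^{-j}$ and is $k$-wise independent over the models.

*The sets are evenly spread.* For the analysis only, list all models in nondecreasing order. A *$j$-window* consists of $8kW^j$ consecutive models. Such windows exist for $1\le j<\ell$.

The inequality of Bellare and Rompel [BR94] states that, for even $k\ge4$, a sum of $k$-wise independent variables in $[0,1]$ with mean $\mu$ deviates from $\mu$ by at least $\lambda$ with probability at most $8((k\mu+k^2)/\lambda^2)^{k/2}$. For $\mu=\lambda=8k$, this is at most $2^{3-k}$.

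Except with probability $n2^n2^{3-k}\le2^{-n}$, every $j$-window with $1\le j<\ell$ therefore contains between $1$ and $16k-1$ members of $R_j$. Assume this. Then for every $0\le j<\ell$:

(∗) Any stretch of at most $8kW^{j+1}$ consecutive models contains fewer than $16kW$ members of $R_j$.

This is immediate for $j=0$. For $j\ge1$, the stretch is covered by $W$ of the $j$-windows.

*Scores represent the order.* A *chain for $I$* is a possibly empty sequence $K_1>\cdots>K_r$ of models greater than $I$, divided into $\ell$ consecutive and possibly empty segments. The segments lie in $R_{\ell-1},\ldots,R_0$ in this order. The *score* of the chain is the list $(c_{\ell-1},\ldots,c_0)$ of their lengths. Let $\sigma(I)$ be the lexicographically greatest score of a chain for $I$.

Equivalent models have the same chains. If $I<J$, appending $J$ to the last segment of a best chain for $J$ gives a chain for $I$ with a greater score. So $I\le J$ if and only if $\sigma(I)\ge\sigma(J)$.

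*Best chains are short.* Suppose a best chain for $I$ has $c_j\ge16kW$. By (∗), the stretch between the two ends of that segment, inclusive, has more than $8kW^{j+1}$ models. This is impossible for $j=\ell-1$.

For smaller $j$, the stretch contains a $(j+1)$-window and hence some $K\in R_{j+1}$. This model is greater than $I$ and less than all models in the earlier segments. Keep those segments, append $K$ to segment $j+1$, and drop the rest. The score increases, a contradiction.

*The history.* Every component of $\sigma(I)$ thus fits in $p+g$ bits. Let $G$ contain $(I,t)$ if $t$ is the bitwise complement of the score of a chain for $I$, written with $p+g$ bits per component. An encoding guesses the at most $\ell2^{p+g}$ models of the chain. It checks the inequalities by copies of the given encoding, and the memberships by evaluating $h$. It has size $s\cdot n^{O(1/\varepsilon)}$ and is built in polynomial time.

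Lemma 1 gives a history that stores the order. Its length is

$$
1+\ell(p+g)\le1+(n/p+1)(p+g)\le(1+\varepsilon)n+p+g+1.\qquad∎
$$

**Proof of Corollary 1.** The first two conditions are equivalent by Theorem 1. Over its whole alphabet, a history has a small comparison circuit, and negating its formulae reverses its order. With Lemma 2, this shows that the first condition implies the last two. Theorems 4 and 2 give the converses, since a marginal of a marginal is a marginal. ∎

**Proof of Theorem 5.** Let $\nu$ be large, $s=2^\nu$, $k=2^{3\nu}$, $T=2^{10\nu}$ and $n=13\nu$. The first $3\nu$ bits divide the models into $k$ *blocks* of $T$ models. Each model owns two *rows* of $T$ *cells*. An oracle is a set of marked cells.

Choose a uniformly random cell in every row, and two distinct random models $P_z,Q_z$ in every block $z$, all independently. Let $\alpha_z$ and $\gamma_z$ be the cells chosen in the first and second row of $P_z$. The oracle $F$ marks all chosen cells except those of the models $Q_z$ and the cells $\gamma_z$.

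The order compares blocks by their number. Inside block $z$, the model $P_z$ is greater than the others, which are equivalent.

*Inference.* Two calls recognize $P_z$, the only model of its block with a mark in the first row and none in the second. If $A$ is consistent, find the first block that meets it. In that block, find up to two models of $A$ and up to two of $A\wedge\neg B$. If $A$ has just one model there, it is the only minimal one. Otherwise, the inference fails exactly when $A\wedge\neg B$ has a model there other than $P_z$. The models found settle both cases.

*Reading cells.* Fix a history of size at most $s$, and write $v_{F'}(I)$ for its marginal value under an oracle $F'$. The cells *read for $I$* are those consulted when the history is evaluated on the first optimal extension of $I$. There are at most $s$ of them. If $F''$ agrees with $F'$ on these cells, then $v_{F''}(I)\le v_{F'}(I)$.

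For a set $D$ of blocks, define

$$
F_D^+=F\cup\{\gamma_z:z\notin D\},\qquad F_D^-=F\setminus\{\alpha_z:z\notin D\}.
$$

Start with $D$ empty and enlarge it in three stages.

1. While some $\gamma_z$ with $z\notin D$ is read under $F$ for one of $Q_1,\ldots,Q_k$, add $z$.
2. While some cell of a model $P_z$ with $z\notin D$ is read under $F_D^+$ for one of $Q_1,\ldots,Q_k$, add $z$. Call the result $D'$.
3. While some $\alpha_z$ with $z\notin D$ is read under $F_D^-$ for one of $P_1,\ldots,P_k$, add $z$.

*Few blocks are added.* Fix a stage and its starting set $D$. Condition on $F$ for stage 1, on $F_D^+$ for stage 2, and on $F_D^-$ and all $P_z$ for stage 3. The unknown of each block outside $D$ is respectively $\gamma_z$, $P_z$ or $\alpha_z$. These unknowns are independent, and each is uniform over at least $T/2$ values.

An addition is specified by one of the at most $ks$ cells currently read. That cell determines the block, its unknown, and the next oracle. So there are at most $(ks)^r$ candidate sequences of $r$ additions, each correct with probability at most $(2/T)^r$.

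Take $r=\lceil k/30\rceil$ and sum over starting sets. The stage makes at least $r$ additions with probability at most $2^k(2ks/T)^r$, which is at most $2^{-k}$ for $\nu\ge11$. Except with probability $3\cdot2^{-k}$, the final $D$ has at most $k/10$ blocks.

*The history is rarely right.* Suppose it stores the order. For the final $D$ and every $z\notin D$,

$$
v_{F_D^-}(Q_z)\le v_{F_{D'}^+}(Q_z)\le v_F(Q_z)<v_F(P_z)\le v_{F_D^-}(P_z).
$$

The three weak inequalities follow from the stopping conditions of stages 2, 1 and 3 respectively: in each, the two oracles agree on the cells read under the right-hand one.

Now fix $D$ and condition on $F_D^-$. Each block outside $D$ has two models without marks. Which of them is $P_z$ is a fair coin, independent over the blocks. So $v_{F_D^-}(Q_z)<v_{F_D^-}(P_z)$ holds in all these blocks with probability at most $2^{-(k-|D|)}$.

At most $2^{k/2}$ sets have size at most $k/10$. The fixed history therefore stores the order with probability at most $2^{-2k/5}+3\cdot2^{-k}$. Up to renaming, there are $2^{O(s\log s)}$ histories of size at most $s$. Since $k=s^3$, some choice of $F$ defeats all of them. ∎
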